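# Polynomial-Time √K Regret for Loop-Free Routing in Undirected Networks with End-to-End Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online shortest path problem with end-to-end feedback, a learner repeatedly selects a route and observes only its total loss. Efficient algorithms are known when the network is acyclic or when routes may contain loops. They do not cover simple paths in an undirected network, because linear optimization over such paths with signed weights is NP-hard. We show that this case is nevertheless efficiently learnable. For a network with $n$ vertices and $m$ links, we design a polynomial-time algorithm $\mathtt{LoopFree\text{-}EW}$ that plays only simple paths. Over $K$ rounds it has regret $\widetilde O(n^2m\sqrt K)$, with high probability and against an adaptive adversary. The dependence on $K$ is optimal up to a logarithmic factor. To the best of our knowledge, no polynomial-time algorithm with sublinear regret was previously known. The analysis shows that a short, efficiently computable list of simple paths spans all simple paths with small coefficients. Such lists let us bound the uncertainty of a whole path by a sum of per-arc terms, which is enough to run exponential weights on a flow relaxation.

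## 1 Introduction

The online shortest path problem is a basic model of sequential decisions with exponentially many actions. In each round, a learner sends a packet from a source to a destination, and an adversary assigns a nonnegative loss, such as a delay, to every link. A sender usually cannot measure individual links and learns only the total delay of its route. This end-to-end feedback model was an original motivation for linear bandits (Awerbuch and Kleinberg, 2004; McMahan and Blum, 2004).

On directed acyclic graphs (DAGs), polynomial-time algorithms attain $\sqrt K$ regret (Abernethy et al., 2008; Maiti et al., 2025). Communication and road networks, however, have two-way links and many cycles. The usual remedy unrolls the network into a DAG of walks. The learner may then revisit a vertex, and it relies on such walks to measure links. Where forwarding loops are forbidden, these measurements are unavailable. Erasing the loops before sending the packet does not help, since it changes the feedback and biases the estimates. This raises a question: *can one learn shortest paths in an undirected network in polynomial time while using only loop-free routes?*

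General linear bandit methods do not answer it. Exponential weights over all simple paths has small regret but exponential running time (Dani et al., 2007; Bubeck et al., 2012). Oracle-efficient methods optimize signed linear functions over the action set (Hazan and Karnin, 2016; Ito et al., 2019; Wei, 2026), which here includes the longest path problem. The reductions of Kakade et al. (2009), Garber (2017) and Hazan et al. (2018) need only nonnegative weights, so they can call Dijkstra's algorithm. But they require a barycentric spanner as an input, and their regret grows as $K^{2/3}$.

There are three technical challenges. (i) Unbiased estimation needs simple paths that span all simple paths with small coefficients, and the standard construction of such a set uses signed optimization. (ii) Exploring a fixed spanning set costs a constant per round and leads to $K^{2/3}$ regret. Exploration must follow the current solution and be almost free. (iii) The learner can optimize over flows, but flows contain cycles whose losses no simple path may be able to measure.

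We resolve all three. Table 1 compares the result with earlier work. Our contributions are as follows.

1. We compute, in polynomial time, a list of $O(n^2)$ simple paths that represents every simple path with squared coefficients summing to $O(n)$ (Theorem 1).
2. We convert any flow into a distribution over simple paths that costs essentially no more than the flow. Under this distribution, *the estimation variance of every path is bounded by a sum of per-arc terms* (Theorem 2).
3. We use this bound both to cut the flow polytope and as an optimistic bonus. This gives a polynomial-time algorithm with high-probability regret $\widetilde O(n^2m\sqrt K)$ (Theorem 3). The result also allows one-way links, provided that they lie on no cycle.

**Table 1.** Online shortest paths with end-to-end feedback. Here $\mathcal P$ is the set of simple paths.

| Result | Networks | Routes | Regret | Polynomial time |
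|---|---|---|---|---|
| Awerbuch and Kleinberg (2004) | Any | Walks | $\mathrm{poly}(n)K^{2/3}$ | Yes |
| Maiti et al. (2025) | DAGs | Simple | $\widetilde O(\sqrt{mK\log\lvert\mathcal P\rvert})$ | Yes |
| Bubeck et al. (2012) | Any | Simple | $O(\sqrt{mK\log\lvert\mathcal P\rvert})$ | No |
| Hazan et al. (2018) | Any | Simple | Order $K^{2/3}$ | If a spanner is supplied |
| Theorem 3 | Undirected (Assumption 1) | Simple | $\widetilde O(n^2m\sqrt K)$ | Yes |

## 2 Related Work

### 2.1 Online Shortest Paths and Linear Bandits

With full information, following the perturbed leader is efficient on every network (Kalai and Vempala, 2005). Under end-to-end feedback, György et al. (2007) used a basis of paths in a DAG. Abernethy et al. (2008) obtained the $\sqrt K$ rate efficiently, and Maiti et al. (2025) obtained nearly minimax high-probability bounds for DAGs. Sakaue et al. (2018) handle simple paths through decision diagrams, whose size can be exponential.

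Our algorithm uses the least-squares estimator of Dani et al. (2007) and a variance bonus in the manner of Bartlett et al. (2008). Continuous exponential weights on a shrinking outer approximation appears in Hazan et al. (2018), Ito et al. (2019) and Liu et al. (2026). The bandit algorithms in the last two works need an exact or accurate separation procedure for the convex hull of the actions. That task is NP-hard for simple paths, and our cuts certify only a variance bound.

### 2.2 Measurements along Simple Paths

Network tomography asks which link metrics are determined by sums along simple paths. Ma et al. (2013) characterized identifiability by connectivity conditions. They also used a four-path identity that isolates a link joining two disjoint routes, and Eq. (3) below is of this kind. We need a different guarantee: every path must be represented with bounded coefficients, including in networks whose links are not identifiable.

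Our construction uses $st$-numberings (Even and Tarjan, 1976) and the disjoint paths algorithm of Robertson and Seymour (1995). It pairs turning points by the rainflow rule from fatigue analysis (see Rychlik, 1987). Paths that move forward, backward and forward again also occur in work on next-to-shortest paths (Kao et al., 2011).

## 3 Problem Formulation

### 3.1 Networks and Flows

A network $G$ has $n$ vertices, a set $E$ of $m$ links, a source $s$ and a destination $t\ne s$. Each link joins two distinct vertices, and at most one link joins any pair. A *one-way* link consists of one arc, and a *two-way* link consists of two opposite arcs. Let $\mathcal A$ be the set of arcs, so $|\mathcal A|\le 2m$.

**Assumption 1.** No one-way link lies on a directed cycle.

Every undirected graph and every DAG satisfies this assumption.

Let $\mathcal P\neq\emptyset$ be the set of simple $s$–$t$ paths. A path $P$ has a link indicator $x_P\in\{0,1\}^E$ and an arc indicator $z_P\in\{0,1\}^{\mathcal A}$. The linear map $U:\mathbb R^{\mathcal A}\to\mathbb R^E$ adds the coordinates of the arcs of each link, so $Uz_P=x_P$.

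A *flow of value $v$* is a nonnegative vector on $\mathcal A$ with net outflow $v$ at $s$, $-v$ at $t$ and zero elsewhere. Let $\mathcal Z_0$ be the set of flows of value one with all entries at most $2$. Volumes and densities refer to its affine hull. We write $\|v\|_M=\sqrt{v^\top Mv}$.

A vertex is *useful* if it lies on a path in $\mathcal P$. By Lemma A.1, the other vertices can be deleted in polynomial time, and every remaining link then lies on a path in $\mathcal P$. We assume this has been done for $G$.

### 3.2 End-to-End Feedback

In round $k=1,\dots,K$, the adversary chooses a vector $\ell_k\in\mathbb R^E$, possibly depending on the past. It must be *valid*: $\ell_k\ge0$, and $\ell_k(P):=\langle\ell_k,x_P\rangle\le1$ for all $P\in\mathcal P$. In particular, every link loss is at most one. A two-way link has the same loss in both directions.

The learner draws $P_k\in\mathcal P$ and observes only a number $y_k\in[0,1]$ with conditional mean $\ell_k(P_k)$. Exact feedback $y_k=\ell_k(P_k)$ is a special case.

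### 3.3 Learning Objective

The learner minimizes the regret
$$
\mathcal R(K)=\sum_{k=1}^K\ell_k(P_k)-\min_{P\in\mathcal P}\sum_{k=1}^K\ell_k(P).
$$
Running time is counted in arithmetic operations.

## 4 Exploration with Simple Paths

In this section, we first construct a spanning list for a fixed network. We then apply it to subnetworks selected by a flow.

### 4.1 Spanning Lists

**Theorem 1.** *Let $H$ be a network with at most $n$ vertices that satisfies Assumption 1 and has an $s$–$t$ path. In polynomial time one can compute a list $\mathcal B(H)=(B_i)_i$ of at most $4n^2$ simple $s$–$t$ paths of $H$, repetitions allowed, such that every simple $s$–$t$ path $P$ of $H$ satisfies*
$$
x_P=\sum_i c_i\,x_{B_i}\qquad\text{for some }c\text{ with}\qquad \sum_ic_i^2\le 6n .
$$

*Proof sketch.* Order the vertices so that each lies on an ascending $s$–$t$ path. Ascending paths form a DAG and are easy to span. A general path differs from a combination of ascending paths by one term for each peak and each valley. We match peaks with valleys so that the path crosses the band between each matched pair three times. For a given pair, a three-disjoint-paths computation finds some path with such a crossing. That path and four related paths express the term of the pair. Appendix A.1 gives the proof. ∎

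### 4.2 Procedure $\mathtt{Design}$ and Its Guarantee

For a flow $\mu$ and a threshold $\gamma>0$, let $D_\gamma$ be the digraph of arcs with $\mu_a\ge\gamma$. Define a network $H_\gamma$ whose links are those with an arc in $D_\gamma$. Such a link is two-way in $H_\gamma$ if its ends are in the same strong component of $D_\gamma$. Otherwise it is one-way, in the direction of its unique arc in $D_\gamma$.

A path of $H_\gamma$ may run against the flow, but only on a link that carries a cycle of the flow. That cycle can pay for it.

> **Algorithm 1:** $\mathtt{Design}(\mu)$, with parameters $\eta,\lambda>0$
>
> 1. Let $\gamma_j=2^{-j}$. Let $J$ be the set of $j\in\{0,\dots,\lceil\log_2K\rceil\}$ for which $H_{\gamma_j}$ has an $s$–$t$ path.
> 2. For $j\in J$, set $p_j=\gamma_j/(4n)$ and compute $\mathcal B_j=\mathcal B(H_{\gamma_j})$. Let $f_j$ be the average, over the entries of $\mathcal B_j$, of the flows given by Lemma A.3.
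> 3. Decompose $\mu-\sum_{j\in J}p_jf_j$ into weighted simple $s$–$t$ paths and cycles. Discard the cycles.
> 4. Let $\pi_0$ give these paths their weights and, for each $j\in J$, spread mass $p_j$ uniformly over $\mathcal B_j$.
> 5. Set $\beta=24n^3\eta$ and $\pi=(1-\beta)\pi_0+\beta\,\mathrm{Unif}(\mathcal B(G))$.
> 6. Return $\pi$, the matrix $M=\lambda I+\mathbb E_{P\sim\pi}[x_Px_P^\top]$, and the vector $w$ with $w_a=768n^4/(\mu_a+1/K)$.

**Theorem 2.** *Suppose Assumption 1 holds, $\mu\in\mathcal Z_0$ and $1/K\le\eta\le1/(48n^3)$. Then Algorithm 1 is well defined, runs in polynomial time, and has the following properties.*

*(a) For every valid $\ell$, $\ \mathbb E_{P\sim\pi}[\ell(P)]\le\langle\ell,U\mu\rangle+24n^3\eta$.*

*(b) For every $P\in\mathcal P$, $\ \|x_P\|^2_{M^{-1}}\le\min\{1/\eta,\ \langle w,z_P\rangle\}$.*

The left side of (b) is a quadratic function of the whole path, and it bounds the variance of the estimated loss of that path. The bound $\langle w,z_P\rangle$ is linear. Its value at the current flow is $\langle w,\mu\rangle=O(n^4m)$, which does not depend on $K$.

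## 5 Learning with End-to-End Feedback

### 5.1 Algorithm $\mathtt{LoopFree\text{-}EW}$ and Regret Upper Bound

Given a confidence level $\delta\in(0,1)$, define
$$
\iota=\log\frac{16mK^5}{\delta},\qquad \rho=124n^2\sqrt m,\qquad \Delta=\rho\sqrt{m\iota K},\qquad \eta=\frac{m\iota}{\Delta},\qquad \lambda=K^{-4}.
$$
Note that $\Delta=m\iota/\eta=\eta\rho^2K$. If $46\Delta>K$, the algorithm plays a fixed path. Otherwise it proceeds as follows. The sample size $N$ and the limit $N_{\max}$ are polynomially bounded and are specified in Lemma B.2.

> **Algorithm 2:** $\mathtt{LoopFree\text{-}EW}$
>
> Initialize $\mathcal Z\gets\mathcal Z_0$ and $L\gets0\in\mathbb R^{\mathcal A}$. For $k=1,\dots,K$:
>
> 1. Let $q$ be the density on $\mathcal Z$ proportional to $\exp(-\eta\langle L,z\rangle)$. Let $\hat\mu$ be the average of $N$ samples from $q$.
> 2. Compute $(\pi,M,w)\gets\mathtt{Design}(\hat\mu)$, and set $\mathcal C=\{z:\|Uz\|^2_{M^{-1}}\le1+\langle w,z\rangle\}$.
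> 3. Draw $N$ new samples from $q$. If more than a $3/40$ fraction lie outside $\mathcal C$, set $\mathcal Z\gets\mathcal Z\cap\mathcal C$ and return to Line 1.
> 4. Play $P_k\sim\pi$ and observe $y_k$.
> 5. Set $\hat\ell_k=y_kM^{-1}x_{P_k}$, $\ g_k=U^\top\hat\ell_k-\eta w$, and $L\gets L+g_k$.
>
> If Line 1 would be executed more than $N_{\max}$ times in total, play a fixed path from then on.

The algorithm keeps exponential weights over flows and turns their mean into a distribution over simple paths (Lines 1–2). It then checks whether most of the weight is on flows whose loss it can estimate well. If not, it removes the offending flows (Line 3). By Theorem 2(b), no simple path is ever removed. Finally, it updates with a least-squares estimate and a bonus (Line 5). The cuts are convex and the bonus is linear, so $q$ remains log-concave.

**Theorem 3.** *Under Assumption 1, Algorithm 2 plays only simple paths and runs in time polynomial in $n$, $K$ and $1/\delta$. Against any adaptive adversary, with probability at least $1-\delta$,*
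$$
\mathcal R(K)\le46\Delta=O\!\left(n^2m\sqrt{K\log(mK/\delta)}\right).
$$

Thus the NP-hardness of signed optimization over simple paths does not prevent efficient learning at the $\sqrt K$ rate. The set $\mathcal Z$ need not approximate the convex hull of the paths closely.

*Proof sketch.* When Line 3 accepts, most flows under $q$ satisfy $\|Uz\|_{M^{-1}}\le\rho$. Log-concavity turns this into an exponential tail bound, so the stability term of exponential weights is $O(\eta\rho^2)$ per round. Theorem 2(a) shows that the played path costs no more than the mean flow, up to a small error. The bonus cancels the variance of the comparator's estimate. Each rejection removes a constant fraction of the weight, which bounds the running time. Appendix B gives the proof. ∎

### 5.2 Lower Bounds

The following standard reductions show which parts of these results cannot be improved.

**Proposition 4.**

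*(a) For $K\ge n\ge4$, there is an undirected network on which every algorithm has worst-case expected regret $\Omega(\sqrt{nK})$.*

*(b) Suppose link losses may be negative, while path losses stay in $[0,1]$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm has expected regret $\mathrm{poly}(n)K^{1-c}$ on undirected networks for any constant $c>0$.*

*(c) Unless $\mathrm P=\mathrm{NP}$, Theorem 1 fails without Assumption 1.*

## 6 Conclusion and Future Work

We have shown that loop-free routing in undirected networks admits $\widetilde O(\sqrt K)$ regret in polynomial time under end-to-end feedback.

Three questions remain. First, the factor $n^2m$ exceeds the factor $\sqrt{m\log|\mathcal P|}$ attainable with unlimited computation. Second, the algorithm is not practical as stated, since it uses log-concave sampling and the Robertson–Seymour algorithm. Third, we do not settle general directed networks, or two-way links with direction-dependent losses. Proposition 4(c) rules out spanning lists for general directed networks, but it does not rule out efficient learning by other means.

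## Appendix A Proofs for Exploration with Simple Paths

### A.1 Proof for the Spanning List

Call the strong components of $H$ *clusters*. By Assumption 1, links inside a cluster are two-way. Links between clusters are one-way.

**Lemma A.1 (Ordering).** *In polynomial time one can find the useful vertices of $H$ and order them so that:*

1. *$s$ is first and $t$ is last;*
2. *every useful vertex other than $s$ has an arc from a lower useful vertex, and every one other than $t$ has an arc to a higher useful vertex;*
3. *the useful vertices of each cluster form an interval, and one-way links between useful vertices point upward.*

*Proof.* Keep the clusters that are reachable from $s$ and can reach $t$, and sort them topologically. The cluster of $s$ is first and that of $t$ is last.

The *entries* of a kept cluster are the heads of one-way links arriving from kept clusters. In the first cluster, the only entry is $s$. Define *exits* symmetrically. A simple $s$–$t$ path meets each cluster it visits in a single entry-to-exit path. Conversely, every simple entry-to-exit path in a kept cluster extends to a simple $s$–$t$ path through earlier and later clusters. Since clusters are connected, all entries and exits are useful.

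Regard a kept cluster as an undirected graph. Add a vertex $s'$ adjacent to its entries, a vertex $t'$ adjacent to its exits, and the edge $s't'$. A vertex of the cluster is useful exactly when it lies on a cycle through $s't'$. Equivalently, it lies in the 2-connected block containing $s't'$. Order this block by Lemma C.1(a) and drop $s'$ and $t'$. Concatenate these orders over the clusters.

Property 3 holds by construction. A vertex whose only lower neighbor in the block is $s'$ is an entry. It therefore equals $s$ or has an arc from an exit of an earlier cluster. The same reasoning applies to higher neighbors, which proves property 2. Property 1 follows from property 2. ∎

From now on, delete the vertices that are not useful and identify each vertex with its rank. By property 2, we can fix an ascending path $S_v$ from $s$ to each vertex $v$, and an ascending path $T_v$ from $v$ to $t$. In this subsection we identify paths with their link indicators, so concatenation is addition. For a vertex $v$, and for a link $e$ with ends $e^-<e^+$, define the ascending $s$–$t$ paths
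$$
R_v=S_v+T_v,\qquad Q_e=S_{e^-}+\mathbf 1_e+T_{e^+}.
$$

Let $q<p$ be vertices of the same cluster. All links within the band $[q,p]$ are two-way. Form an undirected graph $\Gamma_{pq}$ from this band and two new vertices:

- $u^*$ is adjacent to each band vertex that has an arc from a vertex below $q$;
- $v^*$ is adjacent to each band vertex that has an arc to a vertex above $p$.

Call $(p,q)$ *linked* if $\Gamma_{pq}$ has a simple path from $u^*$ to $v^*$ that visits $p$ and later $q$.

An interior vertex of a path is a *peak* if both its neighbors on the path are lower, and a *valley* if both are higher.

**Lemma A.2 (Pairing).** *The peaks and valleys of every simple $s$–$t$ path $P$ can be partitioned into linked pairs $(p,q)$, with $p$ a peak and $q$ a valley.*

*Proof.* List $s$, then the peaks and valleys in the order visited, and then $t$, as $h_0,\dots,h_{2r+1}$. The list has two properties:

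- It alternates, with $h_0<h_1>h_2<\dots>h_{2r}<h_{2r+1}$.
- Every vertex that $P$ visits between $h_i$ and $h_{i+1}$ has rank between theirs.

We repeatedly remove a linked pair from the list while preserving both properties.

If $r\ge1$, choose $i\in\{1,\dots,2r-1\}$ minimizing $|h_i-h_{i+1}|$.

*Case 1: $h_i=p$ is a peak and $h_{i+1}=q$ is a valley.* Then $h_{i-1}<q$ and $h_{i+2}>p$. For interior members of the list, this follows from minimality and the distinctness of ranks. For $h_0$ and $h_{2r+1}$, it holds because $s$ is lowest and $t$ is highest.

Let $u$ be the last vertex before $p$ on $P$ that is below $q$. Let $v$ be the first vertex after $q$ that is above $p$. By the second property, the part of $P$ strictly between $u$ and $v$ lies in $[q,p]$. Since $P$ travels from $p$ down to $q$, these two vertices are in the same cluster. Replacing $u,v$ by $u^*,v^*$ shows that $(p,q)$ is linked.

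*Case 2: $h_i=q$ is a valley and $h_{i+1}=p$ is a peak.* Both neighbors in the list are now interior members, so $h_{i-1}>p$ and $h_{i+2}<q$. The same argument gives a subpath from some $v>p$, through $q$ and then $p$, to some $u<q$, with interior in $[q,p]$. This subpath ends lower than it starts. By property 3 it lies in one cluster, and so it can be reversed. Its reverse shows that $(p,q)$ is linked.

In both cases, $[q,p]$ lies strictly between $h_{i-1}$ and $h_{i+2}$. Deleting $h_i$ and $h_{i+1}$ therefore preserves both properties. ∎

**Proof of Theorem 1.** We first find the linked pairs. In $\Gamma_{pq}$, duplicate $p$ and then $q$, giving the copies $p'$ and $q'$ the same neighbors as their originals. The pair is linked exactly when there are three vertex-disjoint paths joining $u^*$ to $p$, $p'$ to $q$, and $q'$ to $v^*$. Lemma C.1(b) decides this and finds the paths.

For a linked pair, take the resulting path in $\Gamma_{pq}$. Replace $u^*$ and $v^*$ by actual vertices $u<q$ and $v>p$, and extend by $S_u$ and $T_v$. This gives a simple $s$–$t$ path $W_1+W_2+W_3$, where

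- $W_1$ runs from $s$ to $p$ through vertices at most $p$;
- $W_2$ runs from $p$ to $q$ within $[q,p]$, on two-way links;
- $W_3$ runs from $q$ to $t$ through vertices at least $q$.

These rank restrictions show that each of
$$
R_p,\qquad W_1+W_2+W_3,\qquad W_1+T_p,\qquad S_q+W_2+T_p,\qquad S_q+W_3\tag{1}
$$
is a simple $s$–$t$ path. The fourth traverses $W_2$ in reverse.

Let $\mathcal B(H)$ consist of $S_t$, the two paths $Q_e$ and $R_{e^+}$ for each link $e$, and the five paths in (1) for each linked pair. Its length is at most $1+7\binom n2\le4n^2$.

Now fix a simple $s$–$t$ path $P$. Every link satisfies
$$
\mathbf 1_e=(Q_e-R_{e^+})+(S_{e^+}-S_{e^-}).
$$
Sum this over the links of $P$. In the sum of the second brackets, a peak $p$ contributes $2S_p$, a valley $q$ contributes $-2S_q$, and any other interior vertex contributes zero. The endpoints contribute $S_t-S_s=S_t$. With the pairs of Lemma A.2,
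$$
x_P=S_t+\sum_{e\in P}(Q_e-R_{e^+})+\sum_{(p,q)}2(S_p-S_q).\tag{2}
$$
For each linked pair, direct expansion gives
$$
2(S_p-S_q)=2R_p+(W_1+W_2+W_3)-(W_1+T_p)-(S_q+W_2+T_p)-(S_q+W_3).\tag{3}
$$
Substitute (3) into (2). Different links and different pairs use different entries of the list. The path has at most $n-1$ links and at most $(n-2)/2$ pairs. Hence the squared coefficients sum to at most $1+2(n-1)+8(n-2)/2\le6n$. ∎

### A.2 Proof for the Exploration Design

A link that is two-way in $H_\gamma$ has an arc on a directed cycle, so it is two-way in $G$ by Assumption 1. Hence paths of $H_\gamma$ are paths of $G$. Also, $H_\gamma$ and $D_\gamma$ have the same strong components, so $H_\gamma$ satisfies Assumption 1.

**Lemma A.3.** *For every simple $s$–$t$ path $P$ of $H_\gamma$, one can compute in polynomial time a flow $f$ of value one, supported on $D_\gamma$, with entries at most $2n$ and $Uf\ge x_P$.*

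*Proof.* Let $\bar a$ be an arc of $P$ outside $D_\gamma$. Its reverse $a$ belongs to $D_\gamma$ and lies on a simple directed cycle $C_a$ of $D_\gamma$. Summing over all such arcs, put
$$
f=z_P+\sum_{\bar a}\big(2\cdot\mathbf 1_{C_a}-\mathbf 1_a-\mathbf 1_{\bar a}\big).
$$
Each summand has zero net outflow at every vertex. It cancels $\bar a$ in $z_P$, and it is nonnegative on all other arcs. Thus $f$ is a flow of value one supported on $D_\gamma$, with entries at most $1+2(n-1)$. If $e$ is the link of $a$, the image of the summand under $U$ is $2U\mathbf 1_{C_a}-2\cdot\mathbf 1_e\ge0$. ∎

**Proof of Theorem 2.** For every arc $a$, Lemma A.3 gives
$$
\sum_{j\in J}p_jf_j(a)\le\sum_{j:\gamma_j\le\mu_a}\frac{\gamma_j}{4n}\cdot2n\le\mu_a .
$$
The vector in Line 3 is therefore a flow of value $1-\sum_jp_j>0$. The path weights in its decomposition sum to this value, so $\pi_0$ is a probability distribution. Every step takes polynomial time.

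Discarding cycles can only lower the load on a link. Hence, coordinatewise,
$$
\mathbb E_{P\sim\pi_0}[x_P]\le\sum_jp_jUf_j+U\Big(\mu-\sum_jp_jf_j\Big)=U\mu .
$$
Part (a) follows because $\ell\ge0$ and path losses are at most one.

For part (b), suppose that $M\succeq\sum_i r_ib_ib_i^\top$ with all $r_i>0$, and that $x=\sum_ic_ib_i$. The Cauchy–Schwarz inequality gives $\langle v,x\rangle^2\le(\sum_ic_i^2/r_i)\,v^\top Mv$ for all $v$. Taking $v=M^{-1}x$ yields
$$
\|x\|^2_{M^{-1}}\le\sum_ic_i^2/r_i.\tag{4}
$$
Each entry of $\mathcal B(G)$ receives mass at least $\beta/(4n^2)$. By Theorem 1 and (4), $\|x_P\|^2_{M^{-1}}\le24n^3/\beta=1/\eta$.

Let $b\in[0,2]$ be the least value of $\mu_a$ over the arcs of $P$. It remains to show that $\|x_P\|^2_{M^{-1}}\le768n^4/(b+1/K)$.

If $b<1/K$, this follows from $1/\eta\le K\le2/(b+1/K)$.

If $b\ge1/K$, take the smallest $j$ with $\gamma_j\le b$. Then $\gamma_j\ge b/2$, and $P$ is a path of $H_{\gamma_j}$, so $j\in J$. Since $\beta\le1/2$, each entry of $\mathcal B_j$ receives mass at least $p_j/(8n^2)\ge b/(64n^3)$. Theorem 1 and (4) give
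$$
\|x_P\|^2_{M^{-1}}\le\frac{384n^4}{b}\le\frac{768n^4}{b+1/K}.\qquad∎
$$

## Appendix B Proofs for Learning with End-to-End Feedback

### B.1 Proof for the Regret Upper Bound

Theorem 3 is trivial if $46\Delta>K$ or $|\mathcal P|=1$, so assume otherwise. Then
$$
\eta\rho^2\le\frac1{46},\qquad \frac1K\le\eta\le\frac1{48n^3},\qquad 2\rho\le\sqrt K,\qquad \max\{m,20\}\le K.\tag{5}
$$
In particular, Theorem 2 applies. Set
$$
\varepsilon=\frac1{16mK^5},\qquad \Lambda=8mK^4,\qquad \Psi=\log\left(\frac1{\mathrm{vol}(\mathcal Z_0)}\int_{\mathcal Z}e^{-\eta\langle L,z\rangle}\,dz\right).
$$
The potential $\Psi$ starts at zero.

**Lemma B.1.** *For all $k$ and $z\in\mathcal Z_0$, $|\langle g_k,z\rangle|\le\Lambda$. At all times and for every $P\in\mathcal P$, the set $\mathcal Z$ is convex and contains $\mathcal N_P=(1-\varepsilon)z_P+\varepsilon\mathcal Z_0$. Moreover,*
$$
\Psi\ge-2m\iota-\eta\langle L,z_P\rangle-\eta\qquad\text{and}\qquad\Psi\ge-2m\iota-K\Lambda .
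$$

*Proof.* For $z\in\mathcal Z_0$ we have $\|Uz\|_2\le4\sqrt m$, so $|\langle\hat\ell_k,Uz\rangle|\le4m/\lambda$. Also, $0\le\eta\langle w,z\rangle\le768n^4\eta\cdot4mK\le4mK$. These two bounds prove the first claim.

Every cut $\mathcal C$ is convex. Let $z=(1-\varepsilon)z_P+\varepsilon z'$ with $z'\in\mathcal Z_0$. By convexity and Theorem 2(b),
$$
\|Uz\|^2_{M^{-1}}\le(1-\varepsilon)\langle w,z_P\rangle+16m\varepsilon/\lambda\le\langle w,z\rangle+1 .
$$
So $\mathcal N_P$ survives every cut.

The relative volume of $\mathcal N_P$ is at least $\varepsilon^{2m}\ge e^{-2m\iota}$. On this set, $\langle L,z\rangle\le\langle L,z_P\rangle+2\varepsilon K\Lambda=\langle L,z_P\rangle+1$. Also, $\eta\langle L,z\rangle\le K\Lambda$. Restricting the integral to $\mathcal N_P$ gives both inequalities. ∎

Call one execution of Lines 1–3 a *pass*. A pass is *accurate* if $\|\hat\mu-\mathbb E_q[z]\|_\infty\le1/K$ and the fraction computed in Line 3 is within $1/40$ of $1-q(\mathcal C)$.

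**Lemma B.2 (Running time).** *Let*
$$
N_{\max}=K+\lceil40(m\iota+K\Lambda)\rceil,\qquad N=\lceil2K^2\log(48mN_{\max}/\delta)\rceil,
$$
*and draw the samples independently, each with total variation error at most $\delta/(16NN_{\max})$. Then the algorithm runs in polynomial time. With probability at least $1-\delta/4$, all passes are accurate and the limit $N_{\max}$ is not exceeded.*

*Proof.* With exact samples, Hoeffding's inequality bounds the conditional probability that a pass is inaccurate by
$$
(4m+2)e^{-N/(2K^2)}\le\delta/(8N_{\max}).
$$
Sampling error adds at most $\delta/(8N_{\max})$. A union bound over at most $N_{\max}$ passes gives $\delta/4$.

An accurate pass that cuts removes at least $1/20$ of the mass of $q$, so it lowers $\Psi$ by at least $1/20$. Each update in Line 5 raises $\Psi$ by at most $\Lambda$. By Lemma B.1, at most $40(m\iota+K\Lambda)$ cuts occur while all passes are accurate. Every other pass completes a round, so $N_{\max}$ passes suffice.

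It remains to implement the sampler. Average the arc indicators of the paths $Q_e$ over all links $e$, and add $1/2$ to both arcs of every two-way link. The result is a flow of value one with entries in $[1/(2m),3/2]$. Hence $\mathcal Z_0$ contains a known ball of radius $1/(2m)$ in its affine hull. By Lemma B.1, $\mathcal Z$ contains a known ball of radius $\varepsilon/(2m)$. Its diameter is at most $2\sqrt{2m}$, and it is described by polynomially many explicit inequalities. The entries of $\eta L$ are polynomially bounded. Lemma C.2 therefore applies. ∎

Call round $k$ *regular* if all passes up to and including those of round $k$ are accurate. This event is determined before $P_k$ is drawn. In a regular round, let $q_k,\hat\mu_k,M_k,w_k$ be the values in the accepted pass, and let $\mu_k=\mathbb E_{q_k}[z]$. Let $\mathbb E_k$ condition on $\ell_k$ and on everything before the draw of $P_k$. Define the seminorm
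$$
Y_k(z)=\max\left\{\frac{\|Uz\|_{M_k^{-1}}}{\rho},\ \frac{|\langle w_k,z\rangle|}{\rho^2}\right\}.
$$

**Lemma B.3.** *In a regular round,*
$$
\langle w_k,\mu_k\rangle\le\rho^2,\qquad\|U\mu_k\|_{M_k^{-1}}\le2\rho,\qquad\mathbb E_{q_k}\big[Y_k^2e^{Y_k/4}\big]\le10 .
$$

*Proof.* Accuracy gives $\mu_{k,a}\le\hat\mu_{k,a}+1/K$ for every arc. Hence $\langle w_k,\mu_k\rangle\le1536n^4m\le(\rho^2-1)/10$. By Markov's inequality, $0\le\langle w_k,z\rangle\le\rho^2-1$ with $q_k$-probability at least $0.9$. Since the pass was accepted, $q_k(\mathcal C)\ge0.9$. On both events together, $Y_k\le1$. Thus $q_k(Y_k\le1)\ge0.8$.

Lemma C.3 now gives $q_k(Y_k>r)\le2^{-(r+1)}$ for all $r\ge1$. Integrating this tail gives $\mathbb E_{q_k}[Y_k]\le2$, and the second claim follows from Jensen's inequality. With $c=\log2-1/4$, we also obtain
$$
\mathbb E_{q_k}\big[Y_k^2e^{Y_k/4}\big]\le e^{1/4}+\frac12\int_0^\infty\Big(2r+\frac{r^2}4\Big)e^{-cr}\,dr=e^{1/4}+\frac1{c^2}+\frac1{4c^3}\le10.\qquad∎
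$$

**Lemma B.4 (Estimator).** *In a regular round, let $v\in\mathbb R^E$ be fixed before $P_k$ is drawn. Then*
$$
|\langle\hat\ell_k,v\rangle|\le\eta^{-1/2}\|v\|_{M_k^{-1}},\qquad\mathbb E_k\big[\langle\hat\ell_k,v\rangle^2\big]\le\|v\|^2_{M_k^{-1}}.
$$
*If $\|v\|_{M_k^{-1}}\le\sqrt K$, then also $|\mathbb E_k[\langle\hat\ell_k,v\rangle]-\langle\ell_k,v\rangle|\le1/K$.*

*Proof.* The first bound follows from the Cauchy–Schwarz inequality and Theorem 2(b). The second follows from $y_k^2\le1$ and $\mathbb E_k[x_{P_k}x_{P_k}^\top]\preceq M_k$.

For the third, $\mathbb E_k[\hat\ell_k]=\ell_k-\lambda M_k^{-1}\ell_k$. Since $\|\ell_k\|_2\le\sqrt m$, the bias is at most
$$
\lambda\|\ell_k\|_{M_k^{-1}}\|v\|_{M_k^{-1}}\le\sqrt{\lambda mK}\le1/K.\qquad∎
$$

**Lemma B.5 (Stability).** *In a regular round, Line 5 increases $\Psi$ by at most $-\eta\langle g_k,\mu_k\rangle+V_k$, where $0\le V_k\le1$ and $\mathbb E_k[V_k]\le15\eta^2\rho^2$.*

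*Proof.* Write $u(z)=\eta\langle g_k,z\rangle=u_1(z)-u_2(z)$, where $u_1=\eta\langle\hat\ell_k,Uz\rangle$ and $u_2=\eta^2\langle w_k,z\rangle$. By Lemma B.4 and the definition of $Y_k$,
$$
|u_1|\le\sqrt{\eta\rho^2}\,Y_k,\qquad|u_2|\le\eta^2\rho^2Y_k,\qquad\mathbb E_k[u_1^2]\le\eta^2\rho^2Y_k^2 .
$$
Together with (5), these give $|u|\le Y_k/4$ and $\mathbb E_k[u^2]\le3\eta^2\rho^2Y_k^2$ for every $z$.

The change in $\Psi$ is $\log\mathbb E_{q_k}[e^{-u}]$. Using $e^{-u}\le1-u+\frac12u^2e^{|u|}$ and $\log x\le x-1$, it is at most
$$
-\eta\langle g_k,\mu_k\rangle+V_k,\qquad\text{where }V_k=\tfrac12\mathbb E_{q_k}\big[u^2e^{Y_k/4}\big].
$$
Lemma B.3 gives $V_k\le10/32$. Exchanging the two expectations gives $\mathbb E_k[V_k]\le15\eta^2\rho^2$. ∎

**Lemma B.6 (Concentration).** *With probability at least $1-3\delta/4$, the following hold, with all sums over regular rounds:*
$$
\sum_kV_k\le31\eta\Delta,\tag{6}
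$$
$$
\sum_k\big(\ell_k(P_k)-\langle g_k,\mu_k\rangle\big)\le11\Delta+24n^3\eta K+2m+1,\tag{7}
$$
$$
\sum_k\big(\langle g_k,z_P\rangle-\ell_k(P)\big)\le\Delta+1\quad\text{for all }P\in\mathcal P.\tag{8}
$$

*Proof.* We apply Lemma C.4 three times, setting the variables to zero in rounds that are not regular. Since $|\mathcal P|\le2^m$, we have $\log(4|\mathcal P|/\delta)\le m\iota=\eta\Delta$.

For (6), take $X_k=V_k$, $\theta=1$ and failure probability $\delta/4$. As $V_k^2\le V_k$, the sum is at most $30\eta^2\rho^2K+\eta\Delta=31\eta\Delta$.

For (7), take $X_k=\ell_k(P_k)-\langle\hat\ell_k,U\mu_k\rangle$, $\theta=\eta$ and failure probability $\delta/4$. Lemmas B.3 and B.4 give
$$
\eta X_k\le\eta+2\sqrt{\eta\rho^2}\le1,\qquad\mathbb E_k[X_k^2]\le2+8\rho^2\le9\rho^2 .
$$
Accuracy gives $\langle\ell_k,U\hat\mu_k\rangle\le\langle\ell_k,U\mu_k\rangle+2m/K$. By Theorem 2(a) and Lemma B.4, it follows that $\mathbb E_k[X_k]\le24n^3\eta+(2m+1)/K$. Hence
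$$
\sum_kX_k\le24n^3\eta K+2m+1+9\Delta+\Delta .
$$
The left side of (7) equals $\sum_kX_k+\eta\sum_k\langle w_k,\mu_k\rangle$. The last term is at most $\eta\rho^2K=\Delta$ by Lemma B.3.

For (8), fix $P$ and take $X_k=\langle\hat\ell_k,x_P\rangle$, $\theta=\eta$ and failure probability $\delta/(4|\mathcal P|)$. Theorem 2(b) and Lemma B.4 give
$$
\eta X_k\le1,\qquad\mathbb E_k[X_k]\le\ell_k(P)+1/K,\qquad\mathbb E_k[X_k^2]\le\langle w_k,z_P\rangle .
$$
Therefore
$$
\sum_kX_k\le\sum_k\ell_k(P)+1+\eta\sum_k\langle w_k,z_P\rangle+\Delta .
$$
Since $\langle g_k,z_P\rangle=X_k-\eta\langle w_k,z_P\rangle$, this is (8) for $P$. A union bound over $\mathcal P$ finishes the proof. ∎

**Proof of Theorem 3.** The running time is given by Lemma B.2. With probability at least $1-\delta$, all $K$ rounds are regular and (6)–(8) hold. We work on this event and fix any $P\in\mathcal P$.

Cuts never increase $\Psi$. Lemmas B.1 and B.5 therefore give
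$$
-2m\iota-\eta\sum_k\langle g_k,z_P\rangle-\eta\le-\eta\sum_k\langle g_k,\mu_k\rangle+\sum_kV_k .
$$
Dividing by $\eta$ and using (6),
$$
\sum_k\langle g_k,\mu_k-z_P\rangle\le33\Delta+1 .
$$
Adding (7) and (8) yields
$$
\sum_k\big(\ell_k(P_k)-\ell_k(P)\big)\le45\Delta+24n^3\eta K+2m+3 .
$$
Finally, $24n^3\eta K=24n^3\Delta/\rho^2\le\Delta/2$ and $2m+3\le\Delta/2$. The right side is thus at most $46\Delta$, simultaneously for all $P$. ∎

### B.2 Proof for the Lower Bounds

**Proof of Proposition 4.** (a) Join $s$ to $t$ by $n-2$ disjoint paths of two links each, and put losses only on the links at $s$. This is an $(n-2)$-armed adversarial bandit. For such a bandit with $K\ge n-2\ge2$, the minimax expected regret is $\Omega(\sqrt{(n-2)K})$ (Auer et al., 2002).

(b) Take an instance of the undirected Hamiltonian $s$–$t$ path problem on $n$ vertices. Attach a new source to $s$ by a link of loss $1$, and give every other link loss $-1/n$ in every round. All path losses lie in $[0,1]$. If a Hamiltonian path exists, every other path is worse by at least $1/n$. For a polynomial $K$, the assumed regret is at most $K/(2n)$. The algorithm then plays a Hamiltonian path with probability at least $1/2$, and this can be checked.

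(c) Deciding whether a digraph has vertex-disjoint paths from $s$ to $u$ and from $v$ to $t$ is NP-complete (Fortune et al., 1980). Subdivide every arc, and add a new two-link route from $u$ to $v$. The disjoint paths exist exactly when some simple $s$–$t$ path uses the new route. This holds exactly when some entry of a spanning list uses it. ∎

## Appendix C Some Technical Tools

**Lemma C.1.**

*(a) (Even and Tarjan, 1976.) Given a 2-connected undirected graph and an edge $s't'$, one can order the vertices in linear time so that $s'$ is first, $t'$ is last, and every other vertex has both a lower and a higher neighbor.*

*(b) (Robertson and Seymour, 1995.) For any fixed number of terminal pairs in an undirected graph, one can in polynomial time find vertex-disjoint paths joining the pairs, or decide that none exist.*

**Lemma C.2 (Log-concave sampling; Lovász and Vempala, 2006).** *Let $\mathcal Z\subset\mathbb R^d$ be a convex body of diameter at most $R$, given by a membership oracle and a ball of radius $r$ inside it. For $c\in\mathbb R^d$ and $\zeta>0$, one can sample a point of $\mathcal Z$ whose law is within $\zeta$ in total variation of the density proportional to $e^{-\langle c,z\rangle}$ on $\mathcal Z$. The number of operations and oracle calls is polynomial in $d$, $R/r$, $R\|c\|_2$ and $1/\zeta$.*

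**Lemma C.3 (Borell, 1974).** *Let $q$ be a log-concave probability measure, possibly supported on an affine subspace. Let $Y$ be a seminorm with $q(Y\le1)=\theta>1/2$. Then for all $r\ge1$,*
$$
q(Y>r)\le\theta\left(\frac{1-\theta}{\theta}\right)^{(r+1)/2}.
$$

**Lemma C.4.** *Let $X_1,\dots,X_K$ be a bounded adapted sequence with conditional expectations $\mathbb E_k$. Suppose $\theta X_k\le1$ for a constant $\theta>0$. With probability at least $1-\delta'$,*
$$
\sum_kX_k\le\sum_k\mathbb E_k[X_k]+\theta\sum_k\mathbb E_k[X_k^2]+\frac{\log(1/\delta')}{\theta}.
$$

*Proof.* For $x\le1$ we have $e^x\le1+x+x^2$. Hence $\exp\big(\sum_k(\theta X_k-\theta\mathbb E_k[X_k]-\theta^2\mathbb E_k[X_k^2])\big)$ has expectation at most one. Apply Markov's inequality. ∎
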